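# A Sharp Per-Backend Stability Condition for Load Balancing with Network Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Distributed Gradient Descent Load Balancing (DGD-LB), an algorithm of Balseiro, Mirrokni, and Wydrowski in which frontends route requests to distant backends using delayed marginal costs. Their local stability condition involves the total gain of all frontends and the spectral gap of the network. We replace it with one inequality per backend, involving only that backend's curvature and the gains and latencies of its own arcs. The result holds on every bipartite network, for twice continuously differentiable concave processing rates with nonzero curvature at the optimum. It requires neither a unique optimum nor strict complementary slackness.

The earlier condition implies ours, and on a path with $n$ frontends ours admits step-sizes larger by a factor of order $n^4$. Our condition is sharp: any backend that strictly violates it can be placed in an unstable network whose other backends all satisfy it. We also give an explicit condition for global stability, whose constant is best possible for square-root processing rates. Finally, we exhibit a network with two saturating backends that is not globally stable for any step-size.

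## 1 Introduction

Large inference services spread requests over data centers that may be far from where the requests arrive. A router sees each data center with a delay, and its decisions take effect after another delay. If it reacts too quickly, workloads oscillate. If it reacts too slowly, it cannot follow demand.

Balseiro, Mirrokni, and Wydrowski (2025), hereafter BMW, model this trade-off as a fluid network in which each frontend runs projected gradient descent. Their main theorem gives a step-size condition for local stability. With several frontends, the condition depends on the whole network and can force step-sizes to vanish as the network grows. This paper shows that this dependence is unnecessary.

### 1.1 Main Contributions

Let $w_i$ be the arrival rate of frontend $i$ times its step-size, and let $\tau_{ij}$ be its latency to backend $j$. Let $K_j=-\ell_j''/(\ell_j')^3$, where the processing rate $\ell_j$ is evaluated at the optimal workload. Throughout, processing rates are increasing, concave, and twice continuously differentiable, with $\ell_j(0)=0$ and $K_j>0$.

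- *A per-backend condition.* DGD-LB is locally asymptotically stable if every backend satisfies
$$K_j\Bigg(\sum_i w_i\tau_{ij}+\sqrt{\sum_i w_i\cdot\sum_i w_i\tau_{ij}^2}\Bigg)<1,$$
with sums over its neighboring frontends (Theorem 1). The condition of BMW implies the hypothesis of our theorem (Proposition 1). We also remove their uniqueness and strict complementarity assumptions.

- *Sharpness.* Given any backend data for which the left-hand side exceeds one, we build an unstable network in which that backend is the only violator (Theorem 2).

- *Global stability.* A related inequality guarantees convergence from every initial state (Theorem 3). It applies to square-root processing rates, where its constant cannot be improved. It also applies to the hyperbolic rates of BMW when latencies are short and step-sizes are small.

- *Failure of global stability.* With two hyperbolic backends and long latencies, an initially empty system can oscillate forever, however small the step-size (Proposition 2).

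### 1.2 Other Related Work

Zhang et al. (2024) study marginal-cost routing without latencies. BMW add latencies and analyze the linearized dynamics with the generalized Nyquist criterion. For one frontend, their condition coincides with ours. Their proof for that case uses a half-plane determined by the frontend's Lagrange multiplier (their Lemma 10), and this suggested our weighting in Section 5.1. For several frontends, they replace all multipliers by a common one and bound the error using the spectral gap. We keep a separate multiplier for each frontend.

The closest later work is Balseiro et al. (2026), who call the same dynamics flow routing. They prove a global guarantee on the cumulative distance of workloads from equilibrium. They assume bounded processing rates and costs satisfying $f(N+H)/f(N)\to1$ as $N\to\infty$, for each fixed $H$. We use their distance $D_j$ and, as they do, a Lyapunov function that combines routing and workload terms. We claim no priority for global convergence under their assumptions. Our two applications lie outside them, since square-root rates are unbounded and hyperbolic rates have exponential marginal costs.

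Decentralized delay conditions have a long history in congestion control (Massoulié 2002; Vinnicombe 2002; Kelly and Voice 2005), as do energy arguments (Wen and Arcak 2004). Our frontend inequality combines a Popov multiplier with a limiting multiplier of the kind introduced by Zames and Falb (1968). See Megretski and Rantzer (1997) for this method.

## 2 Model

We use the model of BMW. A bipartite graph without isolated nodes has frontends $\mathcal F$, backends $\mathcal B$, and arcs $\mathcal A$. The neighborhoods of frontend $i$ and backend $j$ are $\mathcal B_i$ and $\mathcal F_j$. Arc $(i,j)$ has latency $\tau_{ij}>0$, and $\bar\tau$ is the largest latency.

Frontend $i$ receives requests at rate $\lambda_i>0$ and splits them in proportions $x_{ij}$. We work with the flows $z_{ij}=\lambda_ix_{ij}$, so that $z_i$ lies in
$$Z_i=\Big\{\zeta\in\mathbb R_+^{\mathcal B_i}:\sum_j\zeta_j=\lambda_i\Big\}.$$
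The workload of backend $j$ evolves according to
$$\dot N_j(t)=y_j(t)-\ell_j(N_j(t)),\qquad y_j(t)=\sum_{i\in\mathcal F_j}z_{ij}(t-\tau_{ij}).\tag{1}$$

### 2.1 Optimal Static Routing

The benchmark is
$$\min_{N\ge0,\ z_i\in Z_i}\ \sum_jN_j+\sum_{(i,j)\in\mathcal A}\tau_{ij}z_{ij}\quad\text{s.t.}\quad\sum_{i\in\mathcal F_j}z_{ij}=\ell_j(N_j)\quad\forall j.\tag{2}$$

**Assumption 1.** Each $\ell_j:\mathbb R_+\to\mathbb R_+$ is strictly increasing, concave, and twice continuously differentiable, with $\ell_j(0)=0$. Problem (2) has an optimal solution $(N^*,z^*)$, and $\ell_j''(N_j^*)<0$ for all $j$.

This assumption is in force throughout. Relative to the setting of BMW's theorem, we have added continuity of $\ell_j''$ and the normalization $\ell_j(0)=0$, which keeps workloads nonnegative.

The marginal cost of backend $j$ is the nondecreasing function $f_j=1/\ell_j'$. Define
$$\theta_j=f_j(N_j^*),\quad\sigma_j=f_j'(N_j^*),\quad K_j=\sigma_j\theta_j,\quad c_i=\min_{j\in\mathcal B_i}(\theta_j+\tau_{ij}),\quad\nu_{ij}=\theta_j+\tau_{ij}-c_i.$$
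An arc is *tight* if $\nu_{ij}=0$ and *slack* otherwise. Write $S_i=\sum_j\nu_{ij}z_{ij}\ge0$. Proofs not given in the text are in the appendix.

**Lemma 1.** A feasible pair $(N,z)$ is optimal if and only if $N=N^*$ and all slack arcs have zero flow.

## 3 The DGD-LB Algorithm

Frontend $i$ has step-size $\eta_i>0$ and *gain* $w_i=\lambda_i\eta_i$. Its velocity $v_i=\dot z_i$ is
$$v_i(t)=\Pi_{T_{Z_i}(z_i(t))}\big(-w_ig_i(t)\big),\qquad g_{ij}(t)=f_j(N_j(t-\tau_{ij}))+\tau_{ij},\tag{3}$$
where $\Pi$ is Euclidean projection and $T_{Z_i}$ is the tangent cone. Every absolutely continuous history on $[-\bar\tau,0]$ determines a unique solution (BMW, Lemma 3). It is locally Lipschitz for $t\ge0$, and statements about its derivatives hold almost everywhere.

Fix an optimal $z^*$. Let $\tilde N=N-N^*$, $\tilde z=z-z^*$, and $\tilde y_j=y_j-\ell_j(N_j^*)$. Set
$$p_j(t)=f_j(N_j(t))-\theta_j,\qquad q_{ij}(t)=p_j(t-\tau_{ij}),\qquad d_{ij}(t)=z_{ij}(t)-z_{ij}(t-2\tau_{ij}).$$
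Thus $g_{ij}=c_i+\nu_{ij}+q_{ij}$. By Moreau's decomposition, $-w_ig_i-v_i$ lies in the normal cone of $Z_i$ at $z_i$ and is orthogonal to $v_i$. These two facts give
$$\langle v_i+w_ig_i,\ \zeta-z_i\rangle\ge0\qquad\forall\zeta\in Z_i,\tag{4}$$
$$|v_i|^2/w_i+\langle q_i,v_i\rangle+\dot S_i=0.\tag{5}$$

The functions
$$F_j(N)=\int_{N_j^*}^N(f_j(u)-\theta_j)\,du,\qquad D_j(N)=(f_j(N)-\theta_j)\big(\ell_j(N)-\ell_j(N_j^*)\big)$$
are nonnegative and vanish only at $N_j^*$. Moreover, $F_j$ is convex and tends to infinity with $N$. Define
$$V(t)=\sum_i\frac{|\tilde z_i(t)|^2}{2w_i}+\sum_jF_j(N_j(t)),\qquad U(t)=V(t)-\sum_{(i,j)}\int_{t-\tau_{ij}}^tp_j(s)\tilde z_{ij}(s-\tau_{ij})\,ds.$$

**Lemma 2.** For every optimal $z^*$ and $t\ge2\bar\tau$,
$$\dot U\le-\sum_iS_i-\sum_jD_j(N_j)-\sum_{(i,j)}q_{ij}d_{ij}.$$

**Lemma 3.** Suppose that $N$ is bounded, $v\in L^2(0,\infty)$, and $\int_0^\infty D_j(N_j)\,dt<\infty$ for all $j$. Then $(N(t),z(t))$ converges to an optimal solution of (2).

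## 4 Local Stability Analysis

**Definition 1.** An optimal solution is *stable* if, for every $\epsilon>0$, there is $\delta>0$ such that every trajectory whose history is uniformly within $\delta$ of it stays within $\epsilon$ of it. DGD-LB is *locally asymptotically stable* if every optimal solution is stable and every trajectory starting sufficiently close to one converges to an optimal solution. It is *globally asymptotically stable* if, in addition, every trajectory converges to an optimal solution.

When the optimum is unique, the local notion is that of BMW.

### 4.1 Slack Arcs

Near an optimum, slack arcs empty in finite time. The next lemma adapts Lemmas 5 and 6 of BMW to allow tight arcs with no flow.

**Lemma 4.**

1. For every $t_1>0$ there is $C$ such that, for small $\delta$, a history within $\delta$ of $(N^*,z^*)$ gives a trajectory within $C\delta$ of it on $[0,t_1]$.
2. There are $r_0,\alpha>0$ with the following property. If the workloads observed by frontend $i$ are within $r_0$ of their optimal values and its total flow on slack arcs is positive, that total decreases at rate at least $w_i\alpha$.

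### 4.2 Tight Arcs

Once slack arcs are empty, a frontend with only one tight arc does not move. Let $\mathcal F_j^*$ be the set of frontends with a tight arc to $j$ and at least one other tight arc. Our main result is the following.

**Theorem 1.** Under Assumption 1, DGD-LB is locally asymptotically stable if, for every backend $j$,
$$\rho_j:=K_j\Bigg(\sum_{i\in\mathcal F_j^*}w_i\tau_{ij}+\sqrt{\sum_{i\in\mathcal F_j^*}w_i\cdot\sum_{i\in\mathcal F_j^*}w_i\tau_{ij}^2}\Bigg)<1.\tag{6}$$

We prove the theorem in Section 5 and first discuss its scope. Expanding the square and minimizing over $\kappa$ shows that
$$\rho_j=K_j\min_{\kappa>0}\sum_{i\in\mathcal F_j^*}\frac{w_i(\tau_{ij}+\kappa)^2}{2\kappa}.\tag{7}$$

Theorem 1 of BMW assumes a connected network and a unique optimum satisfying strict complementary slackness. With $W=\sum_{i\in\mathcal F}w_i$, it requires some $\hat c\ge\max_j\theta_j$ such that
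$$2W\Bigg(\max_j(\hat c-\theta_j)K_j+\frac{\sum_iw_i|\hat c-c_i|}{\operatorname{gap}}\cdot\hat c\cdot\max_j\sigma_j\Bigg)<1.\tag{8}$$
Here $\operatorname{gap}$ is the smallest nonzero eigenvalue of $\sum_iw_iE_i$. The matrix $E_i$ is the orthogonal projection onto the zero-sum vectors supported on the backends that frontend $i$ uses at the optimum.

**Proposition 1.** Suppose the optimum is unique and satisfies strict complementary slackness. For every $\hat c\ge\max_j\theta_j$, the left-hand side of (8) is at least $\max_j\rho_j$.

The difference can be large. Take $n\ge2$ frontends with unit arrival rates and a common step-size $\eta$. Take $n+1$ backends with $\ell(N)=\sqrt{1+2N}-1$, so that $K_j=1$. Join frontend $i$ to backends $i$ and $i+1$, with latency 1 on both arcs if $i$ is odd and latency 2 if $i$ is even.

The optimum uses every arc and loads all backends equally. We have $\operatorname{gap}=\eta(1-\cos\frac{\pi}{n+1})$ and $\sum_iw_i|\hat c-c_i|\ge\eta\lfloor n/2\rfloor$. Hence (8) forces $\eta=O(n^{-4})$, whereas (6) holds for every $n$ when $\eta<1/(3+\sqrt{10})$.

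Our next result shows that (6) cannot be relaxed for any profile of gains and latencies.

**Theorem 2.** Let $K,w_1,\dots,w_n,\tau_1,\dots,\tau_n$ be positive numbers with
$$\rho:=K\Big(\sum_iw_i\tau_i+\sqrt{\textstyle\sum_iw_i\cdot\sum_iw_i\tau_i^2}\Big)>1.$$
There is a tree network, with rates of the form $\ell_j(N)=\sqrt{a_j+b_jN}-\sqrt{a_j}$, such that:

1. the optimum is unique and uses every arc;
2. one backend has $K_j=K$ and exactly $n$ arcs, with these gains and latencies;
3. every other backend satisfies (6);
4. the optimum is not stable.

Consider any valid stability test that examines each backend's data separately and accepts all data satisfying (6). By Theorem 2, it can accept nothing more, except possibly boundary cases with $\rho_j=1$. The theorem does not say that (6) is necessary in each individual network.

## 5 Proof of Main Result

We work directly with the projected nonlinear dynamics. We derive one integral inequality per frontend and one per backend, add them, and absorb the nonlinear remainder.

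Take a history within $\delta$ of $(N^*,z^*)$. By Lemma 4, for small $\delta$ all slack arcs are empty by time 1. They remain empty while workloads stay within $r_0$ of $N^*$. Move the time origin to $1+2\bar\tau$. On $[-2\bar\tau,\bar\tau]$, the quantities $\tilde N$, $\tilde z$, and $\dot N$ are $O(\delta)$. So is $v$, because (5) now gives $|v_i|\le w_i|q_i|$.

Decrease $r_0$ so that $f_j'\ge\sigma_j/2$ within distance $r_0$ of $N_j^*$. Fix $r\in(0,r_0]$, to be chosen later, and let $T>0$ be such that $|\tilde N_j|\le r$ on $[-2\bar\tau,T]$ for all $j$. Unless indicated otherwise, $\|\cdot\|$ is the norm of $L^2(0,T)$. Constants $C$ do not depend on $r$, $\delta$, or $T$.

### 5.1 The Frontend Inequality

Write $\partial_hz(t)=(z(t+h)-z(t))/h$ for $h>0$. Apply (4) at time $t$ with $\zeta=z_i(t+h)$, and at time $t+h$ with $\zeta=z_i(t)$. Adding gives
$$\frac12\frac d{dt}|\partial_hz_i|^2+w_i\langle\partial_hq_i,\partial_hz_i\rangle\le0.$$
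Integrate over $[0,T]$, discard the nonnegative terminal term, and let $h\downarrow0$. The difference quotients converge in $L^2$ because $z_i$ and $q_i$ are locally Lipschitz. Since $|\partial_hz_i(0)|\le C\delta$, we obtain $\int_0^T\langle\dot q_i,v_i\rangle\,dt\le C\delta^2$.

Multiply this by $c_i$ and add the integral of (5), in which $\dot S_i=0$. The result is
$$\frac{\|v_i\|^2}{w_i}+\sum_j\int_0^Tv_{ij}\,(q_{ij}+c_i\dot q_{ij})\,dt\le C\delta^2.\tag{9}$$
Only arcs with $i\in\mathcal F_j^*$ contribute. On these arcs $c_i=\theta_j+\tau_{ij}$, so the weight $c_i$ can be expressed in the data of backend $j$. This is why no comparison between distant frontends is needed.

### 5.2 The Backend Inequality

We need an elementary estimate, in which $\sin x/x$ equals one at $x=0$.

**Lemma 5.** For all real $x$ and $y$,
$$\left|\frac{e^{-\mathrm ix}}{1+\mathrm iy}-\frac{2\sin x}{x}\right|\le2.$$

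*Proof.* The number $1/(1+\mathrm iy)$ is at distance $1/2$ from $1/2$. It therefore suffices to show that $|e^{-\mathrm ix}/2-2\sin x/x|\le3/2$. After squaring, this becomes
$$x^2+x\sin x\cos x-2\sin^2x\ge0.$$
On $(0,\pi/2)$ this is an inequality of Wu and Srivastava (2007). We verify it on the whole line. With $u=2|x|$, it reads $\chi(u):=u^2+u\sin u+4\cos u-4\ge0$. We have $\chi(0)=0$ and
$$\chi'(u)=(2+\cos u)\left(u-\frac{3\sin u}{2+\cos u}\right).$$
The last factor vanishes at zero and has derivative $(1-\cos u)^2/(2+\cos u)^2\ge0$. ∎

By (1), the cost deviation $p_j$ satisfies
$$\theta_j\dot p_j+p_j=K_j\tilde y_j+e_j,\tag{10}$$
where
$$e_j=\big(\theta_jf_j'(N_j)-K_j\big)\dot N_j+p_j-K_j\big(\ell_j(N_j)-\ell_j(N_j^*)\big).$$
Since $f_j'$ is continuous and $K_j\ell_j'(N_j^*)=\sigma_j$,
$$|e_j|\le\epsilon(r)\big(|\dot N_j|+|\tilde N_j|\big),\qquad\text{where }\epsilon(r)\to0\text{ as }r\to0.\tag{11}$$
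Put $\mathcal E=\delta+\|e\|_{L^2(-\bar\tau,T)}$.

**Lemma 6.** For every backend $j$,
$$\sum_{i\in\mathcal F_j^*}\int_0^Tv_{ij}(q_{ij}+c_i\dot q_{ij})\,dt\ \ge\ \frac{K_j}2\Big(\sum_i\tilde z_{ij}(T)\Big)^2-\rho_j\sum_{i\in\mathcal F_j^*}\frac{\|v_{ij}\|^2}{w_i}-C\delta^2-C\|v\|\mathcal E.$$

*Proof.* We drop the index $j$ from $K$, $\theta$, $\tau_i$, $p$, $e$, and $\tilde y$. All sums are over $\mathcal F_j^*$, since $\tilde z_{ij}=0$ for the other frontends. On the real line, define
$$\hat v_i=v_{ij}\mathbf 1_{[0,T]},\qquad u(t)=\sum_i\hat v_i(t-\tau_i),\qquad Y(t)=\sum_i\tilde z_{ij}(0)+\int_{-\infty}^tu(s)\,ds.$$
For $t\le T$ we have $Y(t)=\sum_i\tilde z_{ij}(\max(t-\tau_i,0))$. Thus, on $[-\bar\tau,T]$, the difference $\tilde y-Y$ is $O(\delta)$ and vanishes after time $\bar\tau$.

Let $G(t)=\theta^{-1}e^{-t/\theta}\mathbf 1_{t\ge0}$ and $P=K\,G*Y$. Then $\theta\dot P+P=KY$ and $\dot P=K\,G*u$. By (10), the difference $R=p-P$ solves
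$$\theta\dot R+R=K(\tilde y-Y)+e,\qquad R(-\bar\tau)=O(\delta).$$
Hence $R$ and $\dot R$ have norm at most $C\mathcal E$ in $L^2(-\bar\tau,T)$. Replacing $p$ by $P$ in the left-hand side of the lemma therefore changes it by at most $C\|v\|\mathcal E$.

Since $c_i=\theta+\tau_i$, we have $P+c_i\dot P=K(Y+\tau_i\,G*u)$. Consequently,
$$(P+c_i\dot P)(t-\tau_i)=K\big(Y(t+\tau_i)+(H_iu)(t)\big),$$
where
$$(H_iu)(t)=\tau_i(G*u)(t-\tau_i)-\int_{t-\tau_i}^{t+\tau_i}u(s)\,ds.$$
The terms containing $Y$ add up to an exact derivative:
$$\sum_i\int_{\mathbb R}\hat v_i(t)Y(t+\tau_i)\,dt=\int_{\mathbb R}uY\,dt=\frac12\Big(\sum_i\tilde z_{ij}(T)\Big)^2-\frac12\Big(\sum_i\tilde z_{ij}(0)\Big)^2.$$
The operator $H_i$ has Fourier multiplier
$$\tau_i\left(\frac{e^{-\mathrm i\omega\tau_i}}{1+\mathrm i\omega\theta}-\frac{2\sin\omega\tau_i}{\omega\tau_i}\right).$$
By Lemma 5 and Plancherel's theorem, its norm on $L^2(\mathbb R)$ is at most $2\tau_i$.

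Let $m_i=\|v_{ij}\|$, so that $\|u\|_{L^2(\mathbb R)}\le\sum_im_i$. For every $\kappa>0$, the inequality $4AB\le(A+B)^2$ and the Cauchy–Schwarz inequality give
$$\Big|\sum_i\int_{\mathbb R}\hat v_i\,H_iu\,dt\Big|\le2\sum_i\tau_im_i\cdot\sum_im_i\le\frac{\big(\sum_i(\tau_i+\kappa)m_i\big)^2}{2\kappa}\le\sum_i\frac{w_i(\tau_i+\kappa)^2}{2\kappa}\cdot\sum_i\frac{m_i^2}{w_i}.$$
Multiply by $K$, minimize over $\kappa$, and use (7). ∎

### 5.3 Absorbing the Nonlinear Remainder

Summing (9) over frontends and applying Lemma 6 yields
$$\sum_j(1-\rho_j)\sum_{i\in\mathcal F_j^*}\frac{\|v_{ij}\|^2}{w_i}+\sum_j\frac{K_j}2\Big(\sum_i\tilde z_{ij}(T)\Big)^2\le C\delta^2+C\|v\|\mathcal E.$$
The same holds for every earlier endpoint. Since all $\rho_j<1$, both $\|v\|$ and $\sup_{[0,T]}|\sum_i\tilde z_{ij}|$ are at most $C\mathcal E$. The inflow deviation $\tilde y_j(t)$ differs from $\sum_i\tilde z_{ij}(t)$ by integrals of $v$ over intervals of bounded length. Therefore
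$$\sup_{[0,T]}|\tilde y|+\|\dot y\|+\|d\|\le C\mathcal E.$$

Within distance $r_0$ of $N_j^*$, the derivative $\ell_j'$ is bounded below by a positive constant. Equation (1) then gives $\sup_{[0,T]}|\tilde N|\le C\mathcal E$. Multiplying $\ddot N_j=\dot y_j-\ell_j'(N_j)\dot N_j$ by $\dot N_j$ and integrating gives $\|\dot N\|\le C\mathcal E$.

It remains to bound $\|\tilde N\|$ and $Z:=\sup_{[0,T]}|\tilde z|$. On $[0,T]$, the quantity $D_j(N_j)$ is bounded above and below by positive multiples of $\tilde N_j^2$. We also have
$$|U(0)|\le C\delta^2,\qquad|V-U|\le C\mathcal E(\delta+Z),\qquad\|q\|\le C(\delta+\|\tilde N\|).$$
Integrating Lemma 2 up to each time in $[0,T]$ gives
$$Z^2+\|\tilde N\|^2\le C\mathcal E\big(\mathcal E+Z+\|\tilde N\|\big),$$
so $Z+\|\tilde N\|\le C\mathcal E$.

By (11), we conclude that $\mathcal E\le\delta+C\epsilon(r)\mathcal E$. Choose $r$ so that $C\epsilon(r)\le1/2$. Then $\mathcal E\le2\delta$, and
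$$\sup_{[0,T]}\big(|\tilde N|+|\tilde z|\big)+\|\tilde N\|+\|v\|\le C\delta.$$
If $C\delta<r$, no workload can reach distance $r$ from its optimal value, so this bound holds for all $T$. This proves stability, and Lemma 3 gives convergence. ∎

## 6 Global Stability Analysis

In (7), the parameter $\kappa$ is chosen separately for each backend. Choosing it for each frontend instead leads to a condition that holds far from equilibrium. Let $\Lambda_j=\sum_{i\in\mathcal F_j}\lambda_i$. For a threshold $M\in(N_j^*,\infty]$, define
$$\bar K_j(M)=\sup_{\substack{0\le N\le M\\N\ne N_j^*}}\frac{f_j(N)-\theta_j}{\ell_j(N)-\ell_j(N_j^*)},\qquad L_j(M)=\sup_{N\ge M}\frac{f_j'(N)\max(\Lambda_j,\ell_j(N))}{D_j(N)},$$
with $L_j(\infty)=0$. The first quantity bounds the slope of cost against throughput below the threshold. The second bounds the growth of cost above it.

**Theorem 3.** Under Assumption 1, DGD-LB is globally asymptotically stable if there are $\kappa_i>0$ and $M_j\in(N_j^*,\infty]$ such that, for every backend $j$,
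$$\bar K_j(M_j)\sum_{i\in\mathcal F_j}\frac{w_i(\tau_{ij}+\kappa_i)^2}{2\kappa_i}+L_j(M_j)\sum_{i\in\mathcal F_j}\lambda_i(3\tau_{ij}+2\kappa_i)<1.\tag{12}$$

We apply this to the two families in the experiments of BMW.

### 6.1 Square-Root Processing Rates

If $\ell_j(N)=\sqrt{a_j+b_jN}-\sqrt{a_j}$, then $f_j=(2/b_j)(\ell_j+\sqrt{a_j})$, so $\bar K_j(\infty)=K_j=2/b_j$. Taking $M_j=\infty$ and $\kappa_i=\max_k\tau_{ik}$, we obtain global stability whenever
$$2K_j\sum_{i\in\mathcal F_j}w_i\max_{k\in\mathcal B_i}\tau_{ik}<1\qquad\forall j.\tag{13}$$
For one frontend with equal latencies, this is the local condition of BMW. In particular, the two stable configurations in their two-backend experiment converge from every history. The right-hand sides of (12) and (13) cannot be increased, as the last paragraph of Appendix A.6 shows.

### 6.2 Hyperbolic Processing Rates

The rate $\ell(N)=(N+\log\cosh k-\log\cosh(k-N))/(2s)$, with $k,s>0$, has finite capacity $\mu=\ell(\infty)$ and marginal cost $f(N)=s(1+e^{2(N-k)})$. For such backends,
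$$\lim_{M\to\infty}L_j(M)=\frac{2\max(\Lambda_j,\mu_j)}{\mu_j-\ell_j(N_j^*)}.$$
Suppose latencies are short enough that
$$6\max(\Lambda_j,\mu_j)\sum_{i\in\mathcal F_j}\lambda_i\tau_{ij}<\mu_j-\ell_j(N_j^*)\qquad\forall j.$$
Choosing each $\kappa_i$ small and each $M_j$ large but finite makes the second term of (12) less than one. All sufficiently small step-sizes are then globally stable. Some restriction on latencies is unavoidable.

**Proposition 2.** Consider one frontend with $\lambda=3/2$ and two identical hyperbolic backends of capacity one, both at latency $\tau>10$. Let the history be $N=(0,0)$ and $x=(1,0)$. For every $\eta>0$, the routing probability $x_{11}(t)$ takes each of the values 0 and 1 at arbitrarily large times.

This network satisfies (6) and (8) for small $\eta$, so neither condition implies global stability. The result is consistent with the simulations of BMW, which use shorter latencies and clip the gradients.

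## 7 Conclusions

Local stability of DGD-LB can be certified one backend at a time, and the resulting test cannot be relaxed except possibly on its boundary. Global stability also depends on how quickly marginal costs grow near saturation. We leave open whether (6) implies global stability for square-root rates with unequal latencies when every arc is tight. We also leave open the exact latency at which hyperbolic backends cease to admit a globally stable step-size.

## Appendix A: Proofs of Results

### A.1 Proof of Lemma 1

Substituting $\tau_{ij}=c_i-\theta_j+\nu_{ij}$, the objective of a feasible pair becomes
$$\sum_i\lambda_ic_i+\sum_j\big(N_j-\theta_j\ell_j(N_j)\big)+\sum_iS_i.$$
Each term of the middle sum is convex, with zero derivative and positive second derivative at $N_j^*$. It is therefore minimized only there. The first-order conditions for (2) say that $z^*$ uses only tight arcs (BMW, Lemma 2). Thus $(N^*,z^*)$ minimizes the last two sums simultaneously, and the claim follows. ∎

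### A.2 Proof of Lemma 2

Inequality (4) with $\zeta=z_i^*$ gives
$$\frac d{dt}\frac{|\tilde z_i|^2}{2w_i}\le-S_i-\langle q_i,\tilde z_i\rangle.$$
Equation (1) gives $\frac d{dt}F_j(N_j)=p_j\tilde y_j-D_j(N_j)$. The integral for arc $(i,j)$ in the definition of $U$ has derivative
$$p_j(t)\tilde z_{ij}(t-\tau_{ij})-q_{ij}(t)\tilde z_{ij}(t-2\tau_{ij}).$$
Sum the first two expressions over nodes and subtract the third for each arc. ∎

### A.3 Proof of Lemma 3

Since $N$ is bounded, $N$ and $z$ are Lipschitz on $[0,\infty)$. We use Barbalat's lemma, which says that a uniformly continuous function with a convergent integral over $[0,\infty)$ tends to zero. It gives $D_j(N_j)\to0$, so $N\to N^*$. Applied to $\dot N_j$, it gives $y_j\to\ell_j(N_j^*)$. Since $v\in L^2$, it follows that $\sum_iz_{ij}(t)\to\ell_j(N_j^*)$.

On bounded sets of workloads, $p_j^2\le CD_j(N_j)$. Thus $q$ and $d$ are square integrable, and each $q_{ij}d_{ij}$ is integrable. As $U$ is bounded, Lemma 2 shows that $U$ converges and each $S_i$ is integrable. Hence $S_i\to0$, and every limit point of $z(t)$ is optimal by Lemma 1.

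We finish with the argument of Opial (1967). Since $V-U\to0$ and $F_j(N_j)\to0$, the quantity $\sum_i|z_i(t)-z_i^*|^2/w_i$ converges for every optimal $z^*$. When $z^*$ is a limit point of $z(t)$, this limit is zero. ∎

### A.4 Proof of Lemma 4

*Part 1.* The first inequality in A.2 gives $\frac d{dt}|\tilde z_i|\le w_i|q_i|$. Monotonicity of $\ell_j$ gives $\frac d{dt}|\tilde N_j|\le|\tilde y_j|$. Both right-hand sides involve only states that are at least $\min\tau_{ij}$ old, and $f_j$ is locally Lipschitz. The claim follows by induction over intervals of that length.

*Part 2.* There is nothing to prove if no arc is slack. Otherwise, let $4\alpha$ be the smallest positive $\nu_{ij}$, and choose $r_0$ so that $|p_j|\le\alpha$ whenever $|\tilde N_j|\le r_0$. Then $g_{ij}\le c_i+\alpha$ on tight arcs and $g_{ij}\ge c_i+3\alpha$ on slack arcs.

The optimality conditions of the projection provide $\beta$ such that $v_{ij}=w_i(\beta-g_{ij})$ if $z_{ij}>0$, and $v_{ij}=w_i(\beta-g_{ij})^+$ otherwise. There are two cases.

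- If $\beta\le c_i+2\alpha$, every slack arc has $v_{ij}\le0$, and those with positive flow have $v_{ij}\le-w_i\alpha$.
- If $\beta>c_i+2\alpha$, every tight arc has $v_{ij}\ge w_i\alpha$. There is at least one tight arc, and the velocities sum to zero.

In both cases the velocities of the slack arcs sum to at most $-w_i\alpha$. ∎

### A.5 Proof of Proposition 1

By strict complementary slackness, the tight arcs are exactly those used by $z^*$. They form a forest, because pushing flow around a cycle would give another optimum by Lemma 1.

We first show that $\operatorname{gap}\le w_i$ for every frontend $i$ with at least two tight arcs. Deleting $i$ splits its tree into at least two parts, each containing a backend. Choose a nonzero vector $\xi\in\mathbb R^{\mathcal B}$ that is constant on each part, vanishes outside this tree, and sums to zero. The kernel of $\sum_kw_kE_k$ consists of the vectors constant on each tree, so $\xi$ is orthogonal to it. Also $E_k\xi=0$ for $k\ne i$. Hence
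$$\operatorname{gap}\cdot|\xi|^2\le w_i\,\xi^\top E_i\xi\le w_i|\xi|^2.$$

Fix $j$ with $\mathcal F_j^*\ne\emptyset$, since otherwise $\rho_j=0$. Put $\hat\tau=\hat c-\theta_j$, $\delta_i=|\hat c-c_i|$, and $\Sigma=\sum_{i\in\mathcal F}w_i\delta_i$. For $i\in\mathcal F_j^*$ we have $\tau_{ij}\le\hat\tau+\delta_i$. The bound on the gap gives $\sum_{i\in\mathcal F_j^*}w_i\delta_i^2\le\Sigma^2/\operatorname{gap}$. By Minkowski's inequality and $\operatorname{gap}\le W$,
$$\rho_j\le K_j\left(2W\hat\tau+\Sigma+\Sigma\sqrt{W/\operatorname{gap}}\right)\le2WK_j\left(\hat\tau+\frac{\Sigma}{\operatorname{gap}}\right).$$
To conclude, use $K_j=\sigma_j\theta_j\le\sigma_j\hat c$ in the second term. ∎

### A.6 Proof of Theorem 2

*Construction.* Put
$$\kappa=\Big(\sum_iw_i\tau_i^2\Big/\sum_iw_i\Big)^{1/2},\qquad m_i=w_i(\tau_i+\kappa),\qquad A=\sum_im_i,\qquad Q=\sum_i\frac{m_i^2}{w_i}.$$
Direct computation gives $KA=\rho$, $\sum_i\tau_im_i=\kappa A$, and $Q=2\kappa A$. Hence
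$$2KA\sum_i\tau_im_i=\rho Q.\tag{14}$$
Choose $\omega>0$ such that $K_i:=2\omega^2/w_i-KA/m_i$ is positive for all $i$. Choose $\rho'\in(0,1)$ with $\rho+\rho'>2$, and set $\tau_i'=\rho'/(2K_iw_i)$.

The network has frontends $1,\dots,n$ and backends $0,\dots,n$. Frontend $i$ has $\lambda_i=2$ and $\eta_i=w_i/2$. It is joined to backend 0 with latency $\tau_i$ and to backend $i$ with latency $\tau_i'$. For small $\varepsilon>0$, set
$$K_0=K,\qquad\theta_0=\varepsilon^{-2},\qquad\theta_i=\varepsilon^{-2}+\tau_i-\tau_i'.$$
Take $b_j=2/K_j$, $\sqrt{a_0}=\theta_0/K-n$, and $\sqrt{a_i}=\theta_i/K_i-1$. These are positive for small $\varepsilon$.

With unit flow on every arc, backend $j$ has marginal cost $\theta_j$, so each frontend sees equal gradients on its two arcs. This flow is optimal by the decomposition in A.1, and it is unique because the network is a tree. Backend 0 has the prescribed data, and every other backend has $\rho_j=\rho'<1$.

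*Instability.* Near the optimum, the dynamics form a smooth delay equation in the workloads and the variables $\zeta_i=\tilde z_{i0}=-\tilde z_{ii}$. Its linearization is
$$\theta_0\dot p_0+p_0=K\sum_k\zeta_k(t-\tau_k),\qquad\theta_i\dot p_i+p_i=-K_i\zeta_i(t-\tau_i'),$$
$$\dot\zeta_i=-\frac{w_i}2\big(p_0(t-\tau_i)-p_i(t-\tau_i')\big).$$
Look for a solution proportional to $e^{\varepsilon ut}$, with $u$ near $\mathrm i\omega$. Eliminate $p$ and multiply row $i$ by $2(1+\varepsilon u\theta_0)/w_i$. A nonzero solution exists when $\det\mathsf M(u,\varepsilon)=0$, where
$$\mathsf M_{ik}=Ke^{-\varepsilon u(\tau_i+\tau_k)}+\mathbf 1_{i=k}\left(\frac{2(u^2+\varepsilon u)}{w_i}+\frac{K_ie^{-2\varepsilon u\tau_i'}(u+\varepsilon)}{u+\varepsilon+\varepsilon^2u(\tau_i-\tau_i')}\right).$$
This matrix is analytic near $(\mathrm i\omega,0)$. At that point it equals $K(\mathbf 1\mathbf 1^\top-A\operatorname{diag}(1/m_i))$, which is symmetric with kernel spanned by $m$. Its adjugate is therefore a nonzero multiple of $mm^\top$. By Jacobi's formula and (14), the partial derivatives of the determinant there are a common nonzero multiple of
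$$m^\top(\partial_u\mathsf M)m=4\mathrm i\omega Q,\qquad m^\top(\partial_\varepsilon\mathsf M)m=\mathrm i\omega Q(2-\rho-\rho').$$
The implicit function theorem gives a root
$$u(\varepsilon)=\mathrm i\omega+\frac{\rho+\rho'-2}{4}\,\varepsilon+O(\varepsilon^2),$$
whose real part is positive for small $\varepsilon>0$. An equilibrium of a smooth delay equation is unstable if its linearization has a characteristic root with positive real part (Smith 2011, Theorem 4.8). Solutions are continuously differentiable for $t>0$, so instability also occurs among absolutely continuous histories. ∎

When $n=1$, the choice of $\omega$ can make $K_1$ any positive number, so we can arrange that $\tau_1'=\tau_1$. With $\kappa_1=\tau_1$ and $M_j=\infty$, the left-hand sides of (12) and (13) are then $\rho$ at backend 0 and $\rho'$ at backend 1. Since $\rho>1$ is arbitrary, neither right-hand side can be increased.

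### A.7 Proof of Theorem 3

Write $\bar K_j=\bar K_j(M_j)$ and $L_j=L_j(M_j)$. Split the cost deviation as $p_j=\phi_j+\psi_j$, where
$$\phi_j=f_j(\min(N_j,M_j))-\theta_j.$$
Then $\psi_j\ge0$ and $\phi_j^2\le\bar K_jD_j(N_j)$. Since $|\dot N_j|\le\max(\Lambda_j,\ell_j(N_j))$, we also have $|\dot\psi_j|\le L_jD_j(N_j)$.

Let $t_1=2\bar\tau$ and $T\ge t_1$, and take norms in $L^2(0,T)$. With $I_j=\int_0^TD_j(N_j)\,dt$, we have
$$\|\phi_j\|^2\le\bar K_jI_j,\qquad\Psi_j:=\psi_j(0)+\int_0^T|\dot\psi_j|\,dt\le\psi_j(0)+L_jI_j.$$
Lemma 2 and (5) give
$$\frac d{dt}\Big(U+2\sum_i\kappa_iS_i\Big)\le-\sum_jD_j(N_j)-\sum_{(i,j)}\left(q_{ij}\dot R_{ij}+\frac{2\kappa_i}{w_i}v_{ij}^2\right),\tag{15}$$
where
$$R_{ij}(t)=\int_{t-2\tau_{ij}}^tz_{ij}(s)\,ds+2\kappa_iz_{ij}(t)\in\big[0,\,2\lambda_i(\tau_{ij}+\kappa_i)\big].$$
Choose $\vartheta\in(0,1)$ so that (12) still holds when its first term is divided by $\vartheta$. We now bound three terms for each arc, omitting indices.

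First, $\dot R=d+2\kappa v$ has norm at most $2(\tau+\kappa)\|v\|$ in $L^2(t_1,T)$. Hence
$$-\int_{t_1}^T\phi(t-\tau)\dot R\,dt\le2(\tau+\kappa)\|\phi\|\|v\|\le\frac{2\kappa\vartheta}{w}\|v\|^2+\frac{w(\tau+\kappa)^2}{2\kappa\vartheta}\bar KI.$$
Second, integration by parts produces a nonpositive terminal term because $\psi,R\ge0$. Hence
$$-\int_{t_1}^T\psi(t-\tau)\dot R\,dt\le2\lambda(\tau+\kappa)\Psi.$$
Third, the arc's contribution to $V(T)-U(T)$ is at most $\lambda\tau\Psi+\lambda\int_{T-\tau}^T|\phi|\,dt$.

Integrate (15) over $[t_1,T]$, insert these bounds, and use (12) and $S_i\ge0$. For some $\gamma>0$ independent of $T$ and of the history,
$$V(T)+\gamma\Big(\sum_jI_j+\|v\|^2\Big)\le\Omega+J(T),\qquad J(T)=\sum_{(i,j)}\lambda_i\int_{T-\tau_{ij}}^T|\phi_j|\,dt,\tag{16}$$
where
$$\Omega=C\Big(|U(t_1)|+\sum_iS_i(t_1)+\sum_j\psi_j(0)+\int_0^{t_1}\Big(|v|^2+\sum_jD_j(N_j)\Big)dt\Big).$$

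Since $J(T)\le C(\sum_jI_j)^{1/2}$, inequality (16) bounds $V(T)$, $\sum_jI_j$, and $\|v\|$ uniformly in $T$. Workloads are therefore bounded, and Lemma 3 gives convergence.

For stability, note that now $\phi_j\in L^2(0,\infty)$, so $J(T)\to0$. Letting $T\to\infty$ in (16) gives $\sum_j\int_0^\infty D_j(N_j)\,dt\le\Omega/\gamma$. Using this in (16) yields $V(T)\le\Omega+C\sqrt\Omega$ for all $T\ge t_1$.

Finally, $\Omega\to0$ as the history approaches $(N^*,z^*)$. For the velocity term, integrate (5) over $[0,t_1]$, where $v$ stays bounded while $q$ and $S_i$ tend to zero by Lemma 4. The same lemma handles the other terms and the trajectory on $[0,t_1]$. ∎

### A.8 Proof of Proposition 2

Put $\xi(t)=x_{11}(t+\tau)$ and $X=N_1-N_2$. The inflows at time $t$ are $\frac32\xi(t-2\tau)$ and $\frac32(1-\xi(t-2\tau))$. By (3), $\dot\xi=-\Phi$ unless this would take $\xi$ out of $[0,1]$, where
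$$\Phi=\frac\eta2\big(f(N_1)-f(N_2)\big)=\frac{\eta s}2\,e^{2(N_1-k)}\big(1-e^{-2X}\big).$$
Suppose that $X(t_0)=0$ and $\xi=1$ on $[t_0-2\tau,t_0]$. This holds for $t_0=0$. We show that the same situation recurs more than $2\tau$ later, with the backends exchanged.

Let $t_a\le\infty$ be the first time after $t_0$ at which $\xi=5/6$. On $[t_0,t_a+2\tau)$, backend 1 receives flow at least $5/4$ and backend 2 receives at most $1/4$. Since $0\le\ell<1$, we have $\dot N_1\ge1/4$ and $\dot X>0$ there. Thus $\Phi$ is positive after $t_0$, and $e^{-t/2}\Phi(t)$ is nondecreasing on this interval. In particular, $t_a$ is finite, and
$$\frac16=\int_{t_0}^{t_a}\Phi\,dt\le2\Phi(t_a),\qquad\int_{t_a}^{t_a+4}\Phi\,dt\ge2\Phi(t_a)(e^2-1)>\frac56.$$
So $\xi$ reaches zero by time $t_a+4$, whatever the value of $\eta$. It stays there while $X\ge0$.

On $[t_0,t_0+2\tau]$ we have $\dot X\ge1/2$, so $X(t_a+2\tau)\ge\tau>10$. At all times $\dot X\ge-5/2$, so $X$ stays positive through time $t_a+2\tau+4$. From then on, while $X\ge0$, all flow arrives at backend 2 and $\dot X\le-3/2$.

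Therefore $X$ first returns to zero at a finite time $t_0'>t_a+2\tau+4$, and $\xi=0$ on $[t_0'-2\tau,t_0']$. By symmetry, the argument repeats forever. ∎
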